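# The fastest barrier crossing for Piecewise Deterministic Markov Processes in the small temperature regime and a characterization of bouncy samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work we determine how fast a piecewise deterministic sampler can cross an energy barrier, and which samplers are the fastest. We consider on the torus the velocity jump processes with bounded velocities which are reversible up to velocity reversal, whose jump kernel is a homogeneous function of the gradient of the potential, and whose refreshment rate is a power of the temperature. This class contains the Bouncy Particle Sampler and the Zig-Zag process. For a generic Morse potential, we prove that each nonzero exponentially small eigenvalue of the generator is asymptotically bounded by an explicit Eyring-Kramers expression, which depends on the velocity law only through its zonoid. The bound is attained by a kernel tailored to the saddle point, possibly after attaching a label to the velocity.

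Our main result is a rigidity theorem. It holds in dimension $d\ge4$, and in dimension $3$ when the directions of the velocities have full support. A single kernel attains the bound for all potentials, with a suitable refreshment, if and only if the zonoid is an ellipsoid and the jumps turn the velocity towards the steepest descent direction of the associated Euclidean metric, as those of the Bouncy Particle Sampler do. This rigidity fails in dimension $2$.

**Keywords.** Piecewise Deterministic Markov Processes, metastability, Eyring-Kramers formula, zonoids, characterization of ellipsoids.

**AMS classification.** 35P15, 60J25, 65C05, 52A21.

## 1 Introduction and main results

### 1.1 Purpose and setting of this work

#### 1.1.1 Purpose

Piecewise Deterministic Markov Processes (PDMP hereafter) are used to sample the Gibbs measure with density proportional to $e^{-\frac2hU}$, where $U$ is a potential and $h>0$ is the temperature. A particle moves along straight lines and its velocity jumps at random times. The invariance of the Gibbs measure leaves much freedom in the choice of the velocity law and of the jumps. This freedom has produced the Bouncy Particle Sampler (BPS) [5, 22], the Zig-Zag (ZZ) process [2], the coordinate sampler [25] and the forward event-chain methods [19]. When $U$ has several wells and $h$ is small, their convergence is limited by the transitions between wells, and one would like to know which choice makes these transitions fastest.

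Guillin and Nectoux [9] showed that the BPS and ZZ generators have one exponentially small eigenvalue for each local minimum of $U$. Their statements and proofs are the same for the two processes, so that a difference between them has to be sought in the size of these eigenvalues. Sharp asymptotics were obtained in dimension one in [17, 20], where the two processes coincide. We also refer to [21] for linear Boltzmann operators, to [1, 3] for comparisons of samplers at fixed temperature or on Gaussian targets, and to [7, 8] for bounds, up to constants, on the acceleration which a non reversible lift can produce.

In this work we optimize over all the samplers of a natural class. We first compute the largest possible prefactor of each small eigenvalue for a given velocity law (Theorem 2). We then ask for a sampler which reaches this prefactor without knowing the saddle points in advance. In dimension $d\ge4$, and in dimension $3$ under a support condition, we classify these samplers (Theorem 3): the requirement forces a Euclidean structure on the velocities, and jumps of the same kind as those of the BPS. We are not aware of earlier results of either type.

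#### 1.1.2 Some notations

Let $\mathsf M=\mathbb T^d$ with $d\ge2$. Let $\mathsf V$ be a compact subset of $\mathbb R^d\times\mathbb R^{d'}$, $d'\ge0$, and $\nu$ a probability measure on $\mathsf V$, both invariant under $v\mapsto-v$. The component $\bar v\in\mathbb R^d$ of $v$ is the velocity of the particle. The other component is a *label*, which is absent in the usual examples. For $\xi\in\mathbb R^d$ we write $v\cdot\xi$ for $\bar v\cdot\xi$. We assume that $\nu(\bar v=0)=0$ and that
$$\Lambda(\xi)=\int_{\mathsf V}|v\cdot\xi|\,d\nu$$
is positive for $\xi\neq0$. The norm $\Lambda$ is the support function of the symmetric convex body
$$\mathsf Z=\Big\{\int_{\mathsf V}\varphi(v)\,\bar v\,d\nu,\ \ |\varphi|\le1\Big\},$$
called the *zonoid* of $\nu$ (see [23, Section 3.5]). We set $\mathsf E=\mathsf M\times\mathsf V$, $\pi_vf=\int_{\mathsf V}f\,d\nu$ and $\mathsf Xf(v)=f(-v)$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$. The constants $c,C,N>0$ do not depend on $h$ and may change from line to line.

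#### 1.1.3 The samplers and their generators

A *jump rule* is a measurable family $k(g,v,dw)$, $g\in\mathbb R^d$, $v\in\mathsf V$, of nonnegative measures on $\mathsf V$ with the following properties, where $\lambda_{\mathsf J}(g,v)=k(g,v,\mathsf V)$ and $Q_g(dv,dw)=\nu(dv)k(g,v,dw)$.

- **(J1)** $k(tg,\cdot,\cdot)=t\,k(g,\cdot,\cdot)$ for $t\ge0$, and $\lambda_{\mathsf J}(g,v)\le C|g|$.
- **(J2)** $\lambda_{\mathsf J}(g,v)-\lambda_{\mathsf J}(g,-v)=v\cdot g$ for $\nu$-a.e. $v$.
- **(J3)** $Q_g$ is invariant under $(v,w)\mapsto(-w,-v)$.

A *sampler* is a pair $(\nu,k)$. Set $\mathsf K_gf(v)=\int(f(w)-f(v))\,k(g,v,dw)$. Given a constant $\lambda_r>0$ and $\beta\in\mathbb R$, we define
$$\mathsf L_h=v\cdot\partial_x+\frac2h\mathsf K_{\partial_xU(x)}-h^{\beta-1}\lambda_r(\mathsf I-\pi_v),\qquad \mathsf P_h=-h\,e^{-\frac1hU}\mathsf L_h\,e^{\frac1hU}.$$
The operator $\mathsf P_h$ acts on $L^2(\mathsf E,dx\,d\nu)$ with domain $\{f,\ v\cdot\partial_xf\in L^2\}$. Conditions (J2) and (J3) say that the process is reversible for $e^{-\frac2hU}dx\,d\nu$ up to velocity reversal. The exponent $\beta$ is that of [9, Section 5.3].

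**Remark 1.** The BPS has $\nu$ uniform on $\mathbb S^{d-1}$ and $k=(v\cdot g)_+\delta_{v-2(v\cdot g)g/|g|^2}$. The ZZ process has $\nu$ uniform on $\{\pm1\}^d$ or on $\mathbb S^{d-1}$ and $k=\sum_i(v_ig_i)_+\delta_{v-2v_i\mathsf e_i}$. The coordinate sampler also belongs to the class. Factorized samplers, whose jumps use the separate terms of a decomposition of $U$, in general do not.

#### 1.1.4 Bouncy samplers

We say that a sampler is *bouncy* if there is a symmetric positive definite matrix $\Gamma$ such that:

- **(B1)** $\Lambda(\xi)^2=\xi\cdot\Gamma\xi$ for all $\xi$, that is, $\mathsf Z$ is an ellipsoid.
- **(B2)** For a.e. $g$ and $Q_g$-a.e. $(v,w)$, there are $\alpha,\alpha'\ge0$ such that $\bar w=\alpha\bar v-\alpha'\,\Gamma g$.

**Remark 2.** The BPS and its linear changes of variables are bouncy. When $\nu$ is uniform on the sphere, (B2) allows a random new angle with the gradient, but it forbids any change of direction of the component orthogonal to the gradient. Among the kernels of [19], direct sampling of the parallel component thus gives a bouncy sampler, and any randomization of the orthogonal direction at the events destroys this property.

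### 1.2 Assumptions and main results

Let $U$ be a Morse function whose critical points have distinct values, and let $x_1$ be its global minimum. For another local minimum $x_j$, consider the infimum of the levels $\sigma$ such that the component of $\{U<\sigma\}$ containing $x_j$ also contains a lower minimum. This infimum is the value of $U$ at a saddle point $s_j$ of index one, and distinct minima have distinct saddle points. We set
$$S_j=U(s_j)-U(x_j),\qquad H_j=\operatorname{Hess}U(s_j).$$

**Assumption (Morse).** *The function $U$ is a $C^\infty$ Morse function on $\mathsf M$ whose critical points have distinct values. It has $m_0\ge2$ local minima, and $S_2>\dots>S_{m_0}$.*

The first result identifies the eigenvalues to be optimized. For the BPS and the ZZ process, their number was found in [9], and the exponential order of $\lambda_2$ was conjectured in [9, Appendix B].

**Theorem 1.** *Assume (Morse). For any sampler and any $\beta\in\mathbb R$, there is $N>0$ such that, for $h$ small enough, the spectrum of $\mathsf P_h$ in $\{\operatorname{Re}z\le h^N\}$ consists of $m_0$ simple real eigenvalues $0=\lambda_1<\dots<\lambda_{m_0}$. Moreover $h\ln\lambda_j\to-2S_j$ for $j\ge2$.*

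For an invertible symmetric matrix $H$ of index one, define $\omega(H)>0$ by
$$\omega(H)^2=\max_{m\in\mathsf Z}\,(-m\cdot Hm),\tag{1}$$
and set, for $j\geq 2$,
$$\lambda_j^*=\omega(H_j)\,\sqrt{\frac h{4\pi}}\,\sqrt{\frac{\det\operatorname{Hess}U(x_j)}{|\det H_j|}}\;e^{-\frac2hS_j}.$$

**Theorem 2.** *Assume (Morse), and fix $\nu$ and $j\ge2$.*

1. *For every jump rule and every $\beta\in\mathbb R$, $\limsup_{h\to0}\lambda_j/\lambda_j^*\le1$. The inequality is strict if $\beta\le\frac12$.*
2. *Attach to $v$ an independent label, uniform on $[-1,1]$, which leaves $\lambda_j^*$ unchanged. Then there is a jump rule, depending on $H_j$, such that $\lambda_j/\lambda_j^*\to1$ for all $\beta\in(\frac12,1)$. No label is needed if the law of $\bar v$ charges no linear hyperplane.*

The main result of this work is the following.

**Theorem 3.** *For a sampler, consider the following statements, in which $U$ ranges over the potentials satisfying (Morse).*

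- *(a) For every $U$, there is $\beta\in\mathbb R$ such that $\limsup_{h\to0}\lambda_2/\lambda_2^*=1$.*
- *(b) The sampler is bouncy.*
- *(c) For every $U$, every $\beta\in(\frac12,1)$ and every $j\ge2$, $\lambda_j/\lambda_j^*\to1$ as $h\to0$.*

*Then (b) $\Rightarrow$ (c) $\Rightarrow$ (a). The three statements are equivalent if $d\ge4$, or if $d=3$ and the law of $\bar v$ charges every nonempty open cone.*

In particular, when $d\ge4$, every sampler with finitely many velocities is strictly outperformed, on some potential, by another sampler with the same law of $\bar v$.

For the BPS, $\mathsf Z$ is the ball of radius $c_d$, the mean of $|v_1|$ on $\mathbb S^{d-1}$. Hence $\omega(H)$ is $c_d$ times the square root of the modulus of the negative eigenvalue of $H$. Denote by $\lambda_2^{\rm BPS}$ its second eigenvalue, for some $\beta\in(\frac12,1)$. Different velocity laws can then be compared, in every dimension.

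**Corollary 3.** *Let $d\ge2$ and consider a sampler with $\int|\bar v|\,d\nu\le1$. Either it is bouncy with $\Gamma=c_d^2\,\mathsf I$, or there is a potential satisfying (Morse) such that $\limsup_{h\to0}\lambda_2/\lambda_2^{\rm BPS}<1$ for every $\beta\in\mathbb R$.*

The loss can be arbitrarily large, as we show for the ZZ process in Appendix A. In Appendix B we show that (a) does not imply (b) when $d=2$.

**Remark 4.** We compare rates per unit of process time. By (J2), every jump rate is at least $(v\cdot g)_+$, so the BPS does not owe its speed to additional jumps. We do not decide whether the support condition can be removed when $d=3$, nor whether (c) extends to $\beta\ge1$.

The proofs are organized as follows. In Sections 2 and 3 we express $\lambda_j$ as the flux, through a hyperplane containing $s_j$, of a function with values in $[0,1]$. We use the comparison with the Witten Laplacian and the PT-symmetry as in [9] (see also [12]), together with a resolvent equation in the spirit of [16]. Bounding a rate by the one-way flux through a surface, and then optimizing the surface, is the principle of variational transition state theory [15, 24]. In Section 4 we study the case of equality. In Section 5 we turn equality at all saddle points into an incidence property of planar cones, to which a classical characterization of ellipsoids applies.

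## 2 The rescaled generator and the Witten Laplacian

Set $\varepsilon=\sqrt{h/2}$, $y=x/\varepsilon$, $\nabla=\partial_y$ and $W(y)=\varepsilon^{-2}U(\varepsilon y)$. Then $|\nabla W|\le C/\varepsilon$ and $|\nabla^2W|\le C$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $d\mu=e^{-W}dy\,d\nu$. The operator $\mathsf P_h$ is unitarily equivalent to $\sqrt{2h}\,\mathsf A$, where
$$\mathsf A=-v\cdot\nabla-\mathsf K_{\nabla W}+\gamma(\mathsf I-\pi_v),\qquad\gamma=2^{-1/2}\lambda_r\,h^{\beta-\frac12}.$$
By (J3), the marginals of $Q_g$ are $\lambda_{\mathsf J}(g,v)\nu(dv)$ and $\lambda_{\mathsf J}(g,-w)\nu(dw)$. Thus $\mathsf K_g$ has norm at most $C|g|$ on $L^2(\nu)$, and (J2) gives the balance identity
$$\int(F(v)-F(w))\,dQ_g=\int F(v)\,v\cdot g\,d\nu,\qquad F\in L^1(\nu).\tag{2}$$
We define the dissipation by
$$\mathsf d(u)(y)=\frac12\int|u(y,w)-u(y,v)|^2dQ_{\nabla W(y)}+\gamma\|(\mathsf I-\pi_v)u(y,\cdot)\|_\nu^2,\qquad\mathcal D(u)=\int\mathsf d(u)\,e^{-W}dy.$$

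**Lemma 5.** *The operator $\mathsf A$ is $m$-accretive and $\mathsf A^*=\mathsf{XAX}$. For $u\in D(\mathsf A)$, one has $\operatorname{Re}\langle\mathsf Au,u\rangle=\mathcal D(u)$ and, for a.e. $y$,*
$$\|v\cdot\nabla u\|_\nu^2\le C\|\mathsf Au\|_\nu^2+C(|\nabla W|+\gamma)\,\mathsf d(u).\tag{3}$$
*If $\eta>0$ and $0\le b\le1$, then $0\le\eta(\mathsf A+\eta)^{-1}b\le1$.*

*Proof.* At fixed $h$, $\mathsf A$ is a bounded perturbation of the transport operator. The adjoint of $v\cdot\nabla$ in $L^2(\mu)$ is $-v\cdot\nabla+v\cdot\nabla W$, with the same domain. By (J2) and (J3), $\mathsf K_g^*=\mathsf{XK}_g\mathsf X-v\cdot g$. Hence $\mathsf A^*=\mathsf{XAX}$. From (2),
$$-\operatorname{Re}\int\bar f\,\mathsf K_gf\,d\nu=\frac12\int|f(w)-f(v)|^2dQ_g+\frac12\int|f|^2\,v\cdot g\,d\nu,$$
and the last term cancels the contribution of the transport. Thus $\operatorname{Re}\langle\mathsf Au,u\rangle=\mathcal D(u)$, and both $\mathsf A$ and $\mathsf A^*$ are accretive. The Cauchy-Schwarz inequality gives $\|\mathsf K_gf\|_\nu^2\le C|g|\int|f(w)-f(v)|^2dQ_g$, whence (3).

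Finally, $-\mathsf A$ is the sum of the transport operator, a bounded multiplication and a bounded positivity preserving operator. Its semigroup therefore preserves positivity, and $\mathsf A1=0$. ■

The next lemma replaces $u$ by a smooth function of the position. Let $u^\flat$ be the convolution of $\pi_vu$ with a standard mollifier supported in $\{|y|\le\varepsilon\}$.

**Lemma 6.** *For $h$ small enough and $u\in D(\mathsf A)$,*
$$\|u-u^\flat\|^2+\|\nabla u^\flat\|^2\le h^{-N}\big(\mathcal D(u)+\|\mathsf Au\|^2\big).$$

*Proof.* The matrix $\Sigma=\int\bar v\otimes\bar v\,d\nu$ is invertible and
$$\Sigma\,\nabla\pi_vu=\pi_v\big(\bar v\,(v\cdot\nabla u)\big)-\operatorname{div}\pi_v\big(\bar v\otimes\bar v\,(\mathsf I-\pi_v)u\big).$$
The Nečas inequality [6, Chapter IV] states that $\|F\|_{L^2}\le C\|\nabla F\|_{H^{-1}}$ on the unit ball, for $F\in L^2$ with zero mean. By scaling, on a ball $B$ of radius $2\varepsilon$, the $L^2$ distance from $\pi_vu$ to its mean is at most
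$$C\varepsilon\|v\cdot\nabla u\|_{L^2(B\times\mathsf V)}+C\|(\mathsf I-\pi_v)u\|_{L^2(B\times\mathsf V)}.$$
The same quantity then bounds the $L^2$ norms of $u-u^\flat$ and $\varepsilon\nabla u^\flat$ on the concentric ball of radius $\varepsilon$. The oscillation of $W$ on $B$ is bounded, so the weight $e^{-W}$ can be inserted. We sum over a covering with bounded overlap and use (3). ■

The operator $\nabla^*\nabla$ on $L^2(e^{-W}dy)$ is unitarily equivalent to $(2h)^{-1}\Delta_{U,h}$, where $\Delta_{U,h}$ is the Witten Laplacian. Under (Morse), it follows from [10, 11, 18] that its $j$-th eigenvalue lies between $ce^{-2S_j/h}$ and $Ce^{-2S_j/h}$ for $2\le j\le m_0$, and that its $(m_0+1)$-th eigenvalue is at least $c$. Let $\mathsf G\subset L^2(\mu)$ be spanned by its first $m_0$ eigenfunctions, and let $\pi_{\mathsf G}$ be the orthogonal projection on $\mathsf G$.

**Proposition 7.** *For some $N$ and for $h$ small enough, the spectrum of $\mathsf A$ in $\{\operatorname{Re}z\le h^N\}$ consists of $m_0$ real eigenvalues $0=\ell_1\le\dots\le\ell_{m_0}\le e^{-c/h}$, counted with algebraic multiplicity. The associated spectral projection $\Pi$ satisfies*
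$$\Pi=\pi_{\mathsf G}+O(e^{-c/h}),\qquad\|(\mathsf I-\Pi)u\|\le h^{-N}\|\mathsf Au\|\quad\text{for }u\in D(\mathsf A).\tag{4}$$
*On $\operatorname{Ran}\Pi$, the form $\langle\mathsf X\cdot,\cdot\rangle$ is a scalar product for which $\mathsf A$ is symmetric. Finally $\ell_j\ge h^Ne^{-2S_j/h}$ for $j\ge2$.*

*Proof.* **Step 1.** The spectrum in $\{\operatorname{Re}z<\gamma/4\}$ is real.

Let $u\in D(\mathsf A)$ with $\|u\|=1$. If $\|(\mathsf I-\pi_v)u\|^2\ge\frac14$, then $\|(\mathsf A-z)u\|\ge\gamma/4-\operatorname{Re}z$. Otherwise $\langle\mathsf Xu,u\rangle\ge\frac12$. Since $\mathsf{XA}$ is self-adjoint, the imaginary part of $\langle\mathsf X(\mathsf A-z)u,u\rangle$ then gives $\|(\mathsf A-z)u\|\ge|\operatorname{Im}z|/2$. The same bounds hold for the adjoint, so $\mathsf A-z$ is invertible when $z\notin\mathbb R$.

**Step 2.** The spectrum near $0$.

For $F\in\mathsf G$ one has $-\mathsf AF=\mathsf A^*F=v\cdot\nabla F$. Hence $\hat{\mathsf A}=(\mathsf I-\pi_{\mathsf G})\mathsf A(\mathsf I-\pi_{\mathsf G})$ differs from $\mathsf A$ by $O(e^{-c/h})$ in norm. If $u\in D(\mathsf A)\cap\mathsf G^\perp$, then
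$$\|u\|\le\|u-u^\flat\|+\|(\mathsf I-\pi_{\mathsf G})u^\flat\|\le\|u-u^\flat\|+C\|\nabla u^\flat\|.$$
Lemma 6 and the bound $\mathcal D(u)\le\|\mathsf Au\|\|u\|$ give $\|\mathsf Au\|\ge h^N\|u\|$. Therefore $\hat{\mathsf A}$ and its adjoint $\mathsf X\hat{\mathsf A}\mathsf X$ are bounded below by a power of $h$ on $\mathsf G^\perp$, and they vanish on $\mathsf G$. After increasing $N$, we get $\|(\hat{\mathsf A}-z)^{-1}\|\le C/|z|$ for $0<|z|\le h^N$.

A Neumann series gives the same bound for $\mathsf A$ when $e^{-c/h}\le|z|\le h^N$. It also gives $\Pi=\pi_{\mathsf G}+O(e^{-c/h})$ for the Riesz projection of the disk $\{|z|<h^N\}$, which thus has rank $m_0$. The second estimate in (4) follows, with a larger exponent, from
$$\mathsf I-\Pi=-\frac1{2i\pi}\oint_{|z|=h^N}z^{-1}(z-\mathsf A)^{-1}\mathsf A\,dz.$$
Since $\mathsf X=\mathsf I$ on $\mathsf G$, one has $\langle\mathsf Xu,u\rangle=(1+o(1))\|u\|^2$ on $\operatorname{Ran}\Pi$. By Step 1 and accretivity, there is no other spectrum in $\{\operatorname{Re}z\le h^N\}$ if $N$ is large.

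**Step 3.** The lower bound.

On the span of the first $j$ eigenfunctions, $\|\mathsf Au\|\le2\ell_j\|u\|$. By Lemma 6, $\|u^\flat\|\ge\|u\|/2$ and $\|\nabla u^\flat\|^2\le h^{-N}\ell_j\|u\|^2$ on this space. The min-max principle for $\nabla^*\nabla$ concludes the proof. ■

## 3 A flux formula and the proof of Theorem 1

For each $j\ge2$, fix $n_j\ne0$ such that $H_j$ is positive definite on $n_j^\perp$, and use coordinates centered at $s_j$. Let $\Omega_j$ be the component of $\{U<U(s_j)\}$ containing $x_j$. Near $s_j$ this sublevel set has two components, one on each side of $n_j^\perp$, and exactly one of them lies in $\Omega_j$. We orient $n_j$ towards it.

Fix a small $\rho>0$, and a smooth cutoff $\zeta$ equal to $1$ on $B(s_j,\rho)$ and supported in $B(s_j,2\rho)$. Since $s_j$ is the only critical point at its level, $\{U\le U(s_j)\}\setminus B(s_j,\rho)$ is the disjoint union of $\overline\Omega_j\setminus B(s_j,\rho)$ and of another compact set. Let $\chi:\mathsf M\to[0,1]$ be smooth, equal to $1$ near the first set and to $0$ near the second.

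A *profile* is a nondecreasing Lipschitz function $\theta$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Given a profile, we set
$$b_j=\zeta\,\mathbf 1_{\{n_j\cdot y>0\}}+(1-\zeta)\chi,\qquad\phi_j=\zeta\,\theta(n_j\cdot y)+(1-\zeta)\chi,\qquad a_j=e^{-\frac2hU(s_j)}.$$
On $\{|n_j\cdot y|\le1,\ |y|\le2\rho/\varepsilon\}$, Taylor's formula gives $e^{-W}\le Ca_je^{-c|y|^2}$. Outside $B(s_j,\rho)$, $\nabla\phi_j$ is bounded and, for $h$ small, supported in $\{U\ge U(s_j)+c\}$. Consequently
$$\|\nabla\phi_j\|_{L^1(\mu)}+\|\nabla\phi_j\|^2+\|b_j-\phi_j\|_{L^1(\mu)}+\|b_j-\phi_j\|^2\le Ca_j.\tag{5}$$
Let $\eta=\exp(-h^{-1/4})$, so that $\eta=O(h^\infty)$ and $e^{-c/\sqrt h}=o(\eta)$. We define
$$u_j=\eta(\mathsf A+\eta)^{-1}b_j,\qquad\kappa_j=a_j^{-1}\langle\mathsf Au_j,b_j\rangle.$$
By Lemma 5,
$$0\le u_j\le1,\qquad\mathsf Au_j=\eta(b_j-u_j),\qquad\mathcal D(u_j)+\eta\|b_j-u_j\|^2=a_j\kappa_j.\tag{6}$$

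**Proposition 8.** *Assume (Morse) and let $j\ge2$. For every profile $\theta$,*
$$\kappa_j=a_j^{-1}\int_{|y|\le\rho/\varepsilon}u_j\,(v\cdot n_j)\,\theta'(n_j\cdot y)\,d\mu+O(\eta).\tag{7}$$
*Moreover $h^N\le\kappa_j\le C$ and*
$$\ell_j=(1+o(1))\,\kappa_j\,(2\pi)^{-d/2}\sqrt{\det\operatorname{Hess}U(x_j)}\;e^{-\frac2hS_j}.\tag{8}$$

*Proof.* Set $F_{ij}=\langle\mathsf Au_i,b_j\rangle$. This matrix is symmetric, because $\mathsf Xb_j=b_j$ and $\mathsf A^*=\mathsf{XAX}$. Since $|\mathsf Au_i|\le\eta$ and $\mathsf A^*\phi_j=v\cdot\nabla\phi_j$, (5) gives
$$F_{ij}=\langle u_i,v\cdot\nabla\phi_j\rangle+O(\eta a_j).$$
This proves (7), and $|F_{ij}|\le C\min(a_i,a_j)$ by symmetry. The saddle values being distinct,
$$F_{ij}=\sqrt{a_ia_j}\,\big(\kappa_j\delta_{ij}+O(h^\infty)\big).$$

Put $b_1=1$. By Laplace's method, $\int b_j\,d\mu$ and $\|b_j\|^2$ are both equivalent to $(2\pi)^{d/2}(\det\operatorname{Hess}U(x_j))^{-1/2}e^{-2U(x_j)/h}$. In particular, for $i\neq j$,
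$$\langle b_i,b_j\rangle\le C\min(\|b_i\|^2,\|b_j\|^2)=o(\|b_i\|\|b_j\|).$$
From (4) and (5), $\|(\mathsf I-\Pi)b_j\|^2\le h^{-N}a_j$ for $j\geq 2$. Hence the functions $\psi_j=\Pi b_j/\|b_j\|$ form a basis of $\operatorname{Ran}\Pi$, whose Gram matrix for $\langle\mathsf X\cdot,\cdot\rangle$ is $\mathsf I+o(1)$.

The operator $\mathsf B=\eta\mathsf A(\mathsf A+\eta)^{-1}$ has norm at most $2\eta$ and commutes with $\Pi$. Since $\Pi^*=\mathsf X\Pi\mathsf X$,
$$F_{ij}=\langle\mathsf{XB}\Pi b_i,\Pi b_j\rangle+O(\eta h^{-N}\sqrt{a_ia_j}).$$
Set $t_j=\sqrt{a_j}/\|b_j\|$. The nonnegative matrix $\mathsf N=(\langle\mathsf{XB}\psi_i,\psi_j\rangle)$ has zero first row and column, and its other entries are $t_it_j(\kappa_j\delta_{ij}+O(h^\infty))$. By the min-max principle, its $j$-th eigenvalue is equivalent to $\eta\ell_j/(\eta+\ell_j)$, hence to $\ell_j$.

This eigenvalue is at most $\sum_{i\le j}\mathsf N_{ii}=t_j^2(\kappa_j+O(h^\infty))$, because $t_i/t_j$ is exponentially small for $i<j$. The lower bound of Proposition 7 thus gives $\kappa_j\ge h^N$. It follows that $\mathsf N=(1+o(1))\operatorname{diag}(0,\kappa_2t_2^2,\dots,\kappa_{m_0}t_{m_0}^2)$ in the sense of quadratic forms. The diagonal entries are increasing, which proves (8). ■

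Since $\lambda_j=\sqrt{2h}\,\ell_j$, Theorem 1 follows from Propositions 7 and 8.

## 4 Analysis near a saddle point

### 4.1 The best hyperplane

We call $(n,m)$ a *contact pair* if $n\ne0$, $m\in\mathsf Z$ and $n\cdot m=\Lambda(n)$.

**Lemma 9.**

1. *Let $m$ be a maximizer in (1), and set $n=-Hm$ and $\omega=\omega(H)$. Then $(n,m)$ is a contact pair and $H$ is positive definite on $n^\perp$. For every profile $\theta$,*
$$\int(v\cdot n)_+\theta'(n\cdot y)\,e^{-\frac12y\cdot Hy}dy\,d\nu=\kappa^*\!\int\theta'(t)\,e^{\frac{t^2}{2\omega^2}}dt,\quad\text{where }\kappa^*=\frac{\omega\,(2\pi)^{\frac{d-1}2}}{2\sqrt{|\det H|}}.\tag{9}$$
2. *Every invertible symmetric matrix of index one is the matrix $H_2$ of a potential satisfying (Morse). Every contact pair arises as in item 1 from such a matrix.*

*Proof.* The first order condition at $m$ reads $n\cdot(m'-m)\le0$ for all $m'\in\mathsf Z$. Thus $\Lambda(n)=n\cdot m=\omega^2$. The hyperplane $n^\perp$ is the $H$-orthogonal complement of $m$, and $m\cdot Hm<0$, so $H$ is positive definite on it.

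Write $y=t\omega^{-2}m+y'$ with $y'\in n^\perp$. Then $t=n\cdot y$ and $y\cdot Hy=-t^2/\omega^2+y'\cdot Hy'$. The image of $e^{-\frac12y\cdot Hy}dy$ under $y\mapsto t$ is therefore $c_He^{t^2/2\omega^2}dt$ for a constant $c_H$. Changing the sign of $t^2$ and integrating gives $c_H\sqrt{2\pi}\,\omega=(2\pi)^{d/2}|\det H|^{-1/2}$. Since $\int(v\cdot n)_+d\nu=\omega^2/2$, we obtain (9).

For item 2, take any potential satisfying (Morse) and compose it with a diffeomorphism of $\mathsf M$ fixing $s_2$. The differential at $s_2$ can be any matrix with positive determinant, so Sylvester's law of inertia gives the first claim. Given a contact pair, let $H=-n\otimes n/(n\cdot m)+H'$, where $H'\ge0$ has kernel $\mathbb Rm$. Then $Hm=-n$, and $H$ is invertible of index one. For $m'\in\mathsf Z$,
$$-m'\cdot Hm'\le\frac{(n\cdot m')^2}{n\cdot m}\le n\cdot m=-m\cdot Hm.\qquad■$$

In the rest of this section we fix $j$ and drop it from the notation of Section 3. We take $(n,m)$ as in Lemma 9 with $H=H_j$, the sign being fixed by the orientation. We add a constant to $U$ so that $a_j=1$. By (8),
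$$\lambda_j/\lambda_j^*=(1+o(1))\,\kappa/\kappa^*.\tag{10}$$
Since $0\le u\le1$, (7) and (9) give $\limsup\kappa\le\kappa^*\int\theta'e^{t^2/2\omega^2}dt$. Letting $\theta'$ concentrate at $0$, we get
$$\limsup_{h\to0}\kappa\le\kappa^*.\tag{11}$$
If $\beta<\frac12$, then $\gamma\to\infty$. We may replace $u$ by $(\mathsf I-\pi_v)u$ in (7), so that $\kappa\le C(\mathcal D(u)/\gamma)^{1/2}+O(\eta)\to0$.

If $\beta\ge\frac12$, then $\gamma$ has a finite limit $\gamma_0$. From any sequence $h\to0$ we can extract a subsequence along which $\kappa\to\kappa_0$ and $u\mathbf 1_{\{|y|\le\rho/\varepsilon\}}\to q$ weakly-$*$ in $L^\infty(\mathbb R^d\times\mathsf V)$, with $0\le q\le1$.

**Lemma 10.** *Such a limit satisfies*
$$v\cdot\nabla q+\mathsf K_{Hy}q-\gamma_0(\mathsf I-\pi_v)q=0.\tag{12}$$
*It has a trace $q_0$ on $n^\perp\times\{v\cdot n\ne0\}$, and $\kappa_0=\kappa^*$ if and only if $q_0=\mathbf 1_{\{v\cdot n>0\}}$ a.e.*

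*Proof.* The maps $\nabla W$ converge in $C^1_{\rm loc}$ to the invertible map $y\mapsto Hy$. Hence $f(\nabla W(y),v)\to f(Hy,v)$ in $L^1_{\rm loc}$ for every locally bounded measurable $f$, as one sees by approximating $f$ by continuous functions. We apply this to $f(g,v)=\mathsf K_g^*\varphi(v)$ with $\varphi$ bounded. Testing the equation $\mathsf Au=O(\eta)$ against $\psi(y)\varphi(v)$, $\psi\in C_c^\infty$, then gives (12) in the limit.

In particular $|v\cdot\nabla q|\le C(1+|y|)$. Thus $q(\cdot,v)$ is locally Lipschitz along almost every line of direction $\bar v$, which defines $q_0$. We pass to the limit in (7) and then let $\theta'$ concentrate at $0$. Dominated convergence gives
$$\kappa_0=\frac1{|n|}\int_{n^\perp}\int_{\mathsf V}q_0\,(v\cdot n)\,e^{-\frac12y'\cdot Hy'}d\nu\,dy'.$$
By (9), $\kappa^*$ is the same integral with $(v\cdot n)_+$ in place of $q_0\,(v\cdot n)$. ■

### 4.2 A necessary condition for equality

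**Proposition 11.** *If $\limsup_{h\to0}\lambda_j/\lambda_j^*=1$, then $\beta>\frac12$, and the condition*
$$Q_g\big(\{v\cdot n>0>w\cdot n\}\big)=0\quad\text{for a.e. }g\text{ such that }m\cdot g<0\tag{13}$$
*holds both for $(n,m)$ and for $(-n,-m)$.*

*Proof.* We have seen that $\beta\ge\frac12$. Choose a subsequence with $\kappa_0=\kappa^*$, and let $r=1-q\ge0$. By (12),
$$v\cdot\nabla r=\big(\lambda_{\mathsf J}(Hy,v)+\gamma_0\big)r-G,\qquad G=\int r(y,w)\,k(Hy,v,dw)+\gamma_0\pi_vr\ge0.$$
By Gronwall's lemma, if $r$ vanishes at a point of a line, it vanishes at all later points. By Lemma 10, the trace of $r$ on $n^\perp$ is $0$ for $v\cdot n>0$ and $1$ for $v\cdot n<0$. Hence, a.e. in the half-space $\{n\cdot y>0\}$,
$$r=0\ \text{ if }v\cdot n>0,\qquad r>0\ \text{ if }v\cdot n<0.$$
The first property forces $G=0$ on $\{n\cdot y>0,\ v\cdot n>0\}$. The second then gives $\gamma_0=0$, and $Q_{Hy}(\{v\cdot n>0>w\cdot n\})=0$ for a.e. $y$ with $n\cdot y>0$. Since $m\cdot Hy=-n\cdot y$, this is (13). The same argument applied to $q$ in the other half-space treats $(-n,-m)$. ■

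### 4.3 A sufficient condition for equality

Condition (13) prevents the jumps from sending the particle back over the saddle point. For a converse, one also has to show that the refreshments do not send it back.

**Proposition 12.** *Let $\beta\in(\frac12,1)$. Let $\mathsf V_+$ and $\mathsf V_-=-\mathsf V_+$ form a partition of $\mathsf V$ up to a null set, with $v\cdot n\ge0$ a.e. on $\mathsf V_+$. Assume that:*

- *(i) $Q_g(\mathsf V_\pm\times\mathsf V_\mp)=0$ for a.e. $g$ such that $\pm m\cdot g<0$.*
- *(ii) For every $\delta>0$ there is $c_\delta>0$ such that, if $|g|=1$ and $f:\mathsf V\to[0,1]$ satisfies $\pi_vf\ge\delta$, then*
$$\int f^2(v\cdot g)^2d\nu+\int|f(w)-f(v)|^2dQ_g\ge c_\delta.$$

*Then $\lambda_j/\lambda_j^*\to1$. Condition (ii) always holds if the law of $\bar v$ charges no linear hyperplane.*

*Proof.* Set $R_h=\rho/\varepsilon$. The assumption on $\beta$ means that $\gamma\to0$ and $\gamma R_h\to\infty$. We take $\rho$ so small that $\partial_xU$ is a diffeomorphism on $B(s_j,3\rho)$.

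Choose the profile equal to $1$ on $[0,\infty)$ and set $f=u-\phi$. Then $|f|\le1$, and (5) and (6) give
$$\mathcal D(f)=\mathcal D(u)\le C,\qquad\|\mathsf Af\|^2\le C,\qquad\|f\|^2\le C/\eta.$$

**Step 1.** A Hardy type estimate.

Write $g=\nabla W(y)$, $\langle g\rangle=(1+|g|^2)^{1/2}$ and $\Xi=v\cdot g/\langle g\rangle$. Then $|v\cdot\nabla\Xi|\le C/\langle g\rangle$. Let $\varpi=\exp(-(|y|-R_h)_+)$, where $|y|$ is the distance to the saddle point in the rescaled torus. We claim that
$$I:=\int\varpi\langle g\rangle\,\Xi^2f^2\,d\mu\le\frac C\gamma,\qquad Y:=\int\varpi f^2\,d\mu\le\frac C\gamma.\tag{14}$$
The integral of $v\cdot\nabla(\varpi\,\Xi f^2e^{-W})$ vanishes, that is,
$$I=\int\big(2\varpi\,\Xi f\,v\cdot\nabla f+\varpi f^2\,v\cdot\nabla\Xi+\Xi f^2\,v\cdot\nabla\varpi\big)\,d\mu.$$
Since $|\nabla\varpi|\le\varpi$, Young's inequality and (3) give
$$I\le\frac I2+C\int\varpi\,\frac{|v\cdot\nabla f|^2+f^2}{\langle g\rangle}\,d\mu\le\frac I2+C+CY.$$

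Fix $R\ge1$. The set $\{|g|\le R\}$ lies within distance $CR$ of the critical points. Its part near the saddle point has measure at most $C_R$. On the other parts, $\varpi\le e^{-\rho/\varepsilon}\le\eta$ for $h$ small. Thus $\{|g|\le R\}$ contributes at most $C_R$ to $Y$.

Where $|g|\ge1$, one has $\|\Xi\|_\nu\ge c$, and so $\|f\|_\nu^2\le C\|\Xi f\|_\nu^2+C\|(\mathsf I-\pi_v)f\|_\nu^2$. Hence $Y\le C_R+CI/R+C/\gamma$. Taking $R$ large proves (14).

**Step 2.** For $\delta>0$, let $B_\delta=\{y,\ |y|\le R_h,\ \pi_v|f|(y)>\delta\}$. We claim that
$$\gamma\int_{B_\delta}e^{-W}dy\to0.\tag{15}$$
If $y\in B_\delta$ and $|g|\ge R\ge 1$, we apply (ii) to $|f|$ and $g/|g|$. Using (J1), we find $c_\delta\le2\|\Xi f\|_\nu^2+2\,\mathsf d(f)/R$. Integrating and using (14),
$$\gamma\int_{B_\delta}e^{-W}dy\le\gamma\,C_R+\frac C{c_\delta R}.$$
We let $h\to0$ and then $R\to\infty$.

**Step 3.** The outgoing velocities.

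On $\mathsf O=\{n\cdot y>0,\ |y|<R_h\}$ one has $b=\phi=1$. There, the function $r=1-u$ equals $|f|$ and satisfies $\mathsf Ar=-\eta r\le0$. Let $r_\delta=(r-\delta)_+$. By the chain rule along lines and by convexity,
$$-v\cdot\nabla r_\delta-\mathsf K_gr_\delta\le\gamma\,\mathbf 1_{\{r>\delta\}}(\pi_vr-r)\le\gamma\,\mathbf 1_{B_\delta}\quad\text{on }\mathsf O\times\mathsf V.$$
Let $\zeta_1$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$, and set $\psi(y)=\min((n\cdot y)_+,1)\,\zeta_1(y/R_h)$. We integrate the inequality against $\psi\,\mathbf 1_{\mathsf V_+}d\mu$. An integration by parts and (2) with $F=r_\delta\mathbf 1_{\mathsf V_+}$ give
$$\int r_\delta\mathbf 1_{\mathsf V_+}v\cdot\nabla\psi\,d\mu+\int\psi\,J\,e^{-W}dy\le\gamma\int_{B_\delta}e^{-W}dy,\tag{16}$$
where
$$J(y)=\int r_\delta(y,w)\big(\mathbf 1_{\mathsf V_+}(w)-\mathbf 1_{\mathsf V_+}(v)\big)\,dQ_g.$$

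By (i), $J\ge0$ for a.e. $y\in\mathsf O$ such that $m\cdot g<0$. Since $m\cdot g=-n\cdot y+O(\varepsilon|y|^2)$, the other points of $\mathsf O$ satisfy $0<n\cdot y\le C\varepsilon|y|^2\le C\rho|y|$. At these points $J\ge-C|y|$ and, $\rho$ being small, $W\ge c|y|^2$. By dominated convergence, the second term of (16) is at least $-o(1)$.

In the first term, we use $r_\delta\le f^2/\delta$ and (14). The derivative of $\zeta_1(y/R_h)$ then contributes $O(1/(\delta\gamma R_h))=o(1)$. With (15), we conclude that
$$\int_{0<n\cdot y<1}r_\delta\,(v\cdot n)_+\,\zeta_1(y/R_h)\,d\mu\to0.$$
Since $r\le r_\delta+\delta$ and $\delta$ is arbitrary, every limit $q$ equals $1$ on $\{0<n\cdot y<1,\ v\cdot n>0\}$.

The same proof, with $1-u$, $1-b$, $-n$, $-m$ and $\mathsf V_-$, shows that $q=0$ on $\{-1<n\cdot y<0,\ v\cdot n<0\}$. By Lemma 10, $\kappa\to\kappa^*$, and (10) gives the result.

Finally, assume that no hyperplane is charged. By compactness of the sphere, there is $\tau>0$ such that $\nu(|v\cdot g|\le\tau)\le\delta/2$ for all unit vectors $g$. Then (ii) holds with $c_\delta=\tau^2\delta^2/4$. ■

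## 5 Proofs of Theorems 2 and 3

### 5.1 Proof of Theorem 2

Item 1 follows from (10), (11) and Proposition 11.

Let us prove item 2. Write $m=\int\varphi\,\bar v\,d\nu$ with $|\varphi|\le1$, where $\varphi$ can be chosen odd. Since $n\cdot m=\Lambda(n)$, one has $\varphi=\operatorname{sign}(v\cdot n)$ a.e. on $\{v\cdot n\ne0\}$. Denote the new label by $l\in[-1,1]$, keep the notation $(\mathsf V,\nu)$ for the enlarged space, and set $\mathsf V_+=\{l<\varphi(v)\}$. If $\nu(v\cdot n=0)=0$, we simply take $\mathsf V_+=\{v\cdot n>0\}$ without any label. In both cases $\mathsf V_\pm$ is a partition as in Proposition 12, and $\int_{\mathsf V_+}\bar v\,d\nu=m/2$.

For $g\in\mathbb R^d$, set $I_\pm=\int_{\mathsf V_\pm}(v\cdot g)_+d\nu$. By symmetry, $\int_{\mathsf V_\pm}(-v\cdot g)_+d\nu=I_\mp$. Hence $I_+-I_-=m\cdot g/2$. Define
$$T_{++}=T_{--}=\min(I_+,I_-),\qquad T_{+-}=(I_+-I_-)_+,\qquad T_{-+}=(I_--I_+)_+.$$
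For signs $\sigma,\sigma'$, and for $v\in\mathsf V_\sigma$ and $w\in\mathsf V_{\sigma'}$, we set
$$k(g,v,dw)=\Big[\frac{T_{\sigma\sigma'}}{I_\sigma I_{-\sigma'}}\,(v\cdot g)_+(-w\cdot g)_++|g|\,\mathbf 1_{\{\sigma=\sigma'\}}\Big]\nu(dw).$$
When a denominator vanishes, so does $T_{\sigma\sigma'}$, and the corresponding term is omitted.

Since $T_{\sigma+}+T_{\sigma-}=I_\sigma$, the jump rate is $(v\cdot g)_++|g|/2$ for a.e. $v$. This gives (J1) and (J2). Condition (J3) follows from $T_{\sigma\sigma'}=T_{-\sigma',-\sigma}$. Condition (i) of Proposition 12 holds by the definition of $T_{+-}$ and $T_{-+}$.

To check (ii), let $|g|=1$, and let $\tilde f$ be equal on $\mathsf V_\pm$ to the mean $f_\pm$ of $f$ on this set. The second term of the kernel gives $\int|f(w)-f(v)|^2dQ_g\ge\|f-\tilde f\|_\nu^2$. Moreover
$$\int\tilde f^2(v\cdot g)^2d\nu=\frac{f_+^2+f_-^2}2\int(v\cdot g)^2d\nu\ge c\,(\pi_vf)^2.$$
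The triangle inequality gives (ii), and Proposition 12 concludes the proof. ■

### 5.2 Proof of Theorem 3

The implication (c) $\Rightarrow$ (a) is clear.

Assume (b). The one-sided derivative of $\Lambda$ at $n$ in the direction $\xi$ is
$$\int\operatorname{sign}(v\cdot n)\,v\cdot\xi\,d\nu+\int_{\{v\cdot n=0\}}|v\cdot\xi|\,d\nu,$$
with $\operatorname{sign}0=0$. By (B1), $\Lambda$ is differentiable away from $0$, so the last integral vanishes and no hyperplane is charged. The contact pairs are given by $m=\Gamma n/\Lambda(n)$. If $m\cdot g<0$ and $v\cdot n>0$, then (B2) gives $w\cdot n=\alpha\,v\cdot n-\alpha'\Lambda(n)\,m\cdot g\ge0$. The same holds for $(-n,-m)$. Proposition 12, with $\mathsf V_+=\{v\cdot n>0\}$, yields (c).

It remains to prove (a) $\Rightarrow$ (b). We use the theorem of Blaschke and Kakutani [4, 14] in the form given by James [13]:

*Let $\Lambda$ be a norm on $\mathbb R^d$, $d\ge3$. Assume that for every $g\ne0$ there is a linear hyperplane $P$ such that $\Lambda(n+tg)\ge\Lambda(n)$ for all $n\in P$ and $t\in\mathbb R$. Then $\Lambda$ is Euclidean.*

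Assume (a). By Lemma 9 and Proposition 11, (13) holds for every contact pair. For $n\ne0$, set
$$m(n)=\int\operatorname{sign}(v\cdot n)\,\bar v\,d\nu.$$
Then $(n,m(n))$ is a contact pair, $m(n)$ is a nonzero subgradient of $\Lambda$ at $n$, and $m(-n)=-m(n)$. Let $\mathcal N$ be a countable, dense and symmetric subset of $\mathbb R^d\setminus\{0\}$.

Almost every $g$ has the following properties. First, $\nu(v\cdot g=0)=0$, by Fubini's theorem. Second, $m(n)\cdot g\ne0$ for all $n\in\mathcal N$. Third, on a set of pairs $(v,w)$ of full $Q_g$-measure, $\bar v$ and $\bar w$ are nonzero and
$$v\cdot n>0>w\cdot n\ \Longrightarrow\ m(n)\cdot g>0,\qquad\text{for all }n\in\mathcal N.\tag{17}$$
Fix such a $g$. A *turn* is a pair in this set such that $\bar w\notin\mathbb R_+\bar v$. To a turn we associate the cone
$$\mathsf C(v,w)=\{\alpha\bar v-\alpha'\bar w,\ \ \alpha,\alpha'\ge0\}.$$
It has dimension one or two and contains no line.

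**Step 1.** The cones of any two turns share a nonzero vector.

Suppose that $\mathsf C(v,w)\cap\mathsf C(v',w')=\{0\}$. Then $0$ is not in the convex hull of $\bar v,-\bar w,-\bar v',\bar w'$. Hence some $n$ has a positive scalar product with these four vectors, and we may take $n\in\mathcal N$. Applying (17) to $(v,w)$ with $n$ and to $(v',w')$ with $-n$, we get both $m(n)\cdot g>0$ and $m(n)\cdot g<0$.

**Step 2.** Let $O\subset\{\xi,\ \xi\cdot g>0\}$ be a Borel cone with $\nu(\bar v\in O)>0$. Then some turn has $\bar v\in O$.

Indeed, the right-hand side of (2) is positive for $F=\mathbf 1_O(\bar v)$, so $Q_g(\bar v\in O,\ \bar w\notin O)>0$.

In particular, the vectors $\bar v$ of the turns span $\mathbb R^d$. To see this, take for $O$ the half-space with a linear hyperplane removed. It has positive measure, because $\nu$ is symmetric, $\nu(v\cdot g=0)=0$ and $\Lambda$ is a norm.

**Step 3.** The cones of all the turns share a nonzero vector $p$.

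If one of the cones is a ray, this follows from Step 1. Otherwise, by Step 2, there are two cones $\mathsf C_1,\mathsf C_2$ which span distinct planes. Their intersection is a ray $\mathbb R_+p$.

Suppose that a third cone $\mathsf C_3$ does not contain $p$. For $i=1,2$, choose $0\ne p_i\in\mathsf C_i\cap\mathsf C_3$. Then $p_i\notin\mathbb Rp$, so $(p,p_1,p_2)$ is a basis of a three-dimensional space $F$. The cones $\mathsf C_1,\mathsf C_2,\mathsf C_3$ span its three coordinate planes, and each contains the corresponding face of the positive octant.

The cone of any turn meets these three planes outside $0$. As the planes have no common line, this cone contains two independent vectors of $F$, and so lies in $F$. By Step 2, this is impossible if $d\ge4$.

Let $d=3$ and let $O_+$ be the open positive octant. By the support assumption and Step 2, some turn has $\bar v\in O_+\cup(-O_+)$. Set $\xi(t)=(1-t)\bar v-t\bar w$ for $t\in[0,1]$, which never vanishes. Each coordinate of $\xi$ is affine and nonzero at $t=0$. By Step 1, $\xi$ therefore meets the plane of $\mathsf C_i$ at exactly one time $t_i$, and $\xi(t_i)\in\mathsf C_i$.

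Take the largest of the three times if $\bar v\in O_+$, and the smallest if $\bar v\in-O_+$. At this time $t_i$, all the coordinates of $\xi(t_i)$ are nonpositive. Thus $-\xi(t_i)\in\mathsf C_i$ as well, and $\mathsf C_i$ contains a line. This is a contradiction.

**Step 4.** The norm $\Lambda$ is Euclidean.

Let $n\cdot p>0$. No turn satisfies $v\cdot n\le0\le w\cdot n$, since $p\in\mathsf C(v,w)$. Hence $\operatorname{sign}(v\cdot n)\ge\operatorname{sign}(w\cdot n)$ for $Q_g$-a.e. $(v,w)$. From (2) with $F=\operatorname{sign}(v\cdot n)$, and by oddness, we get
$$\pm\, n\cdot p>0\ \Longrightarrow\ \pm\, m(n)\cdot g\ge0,\qquad\text{for all }n\in\mathbb R^d.\tag{18}$$
As $t\to+\infty$, $m(-p+tg)\cdot g\to\Lambda(g)>0$. By (18), this forces $p\cdot g>0$.

Now let $n\in p^\perp$. By (18), the convex function $t\mapsto\Lambda(n+tg)$ has a nonnegative subgradient at each $t>0$ and a nonpositive one at each $t<0$. Hence
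$$\Lambda(n+tg)\ge\Lambda(n)\quad\text{for all }n\in p^\perp,\ t\in\mathbb R.\tag{19}$$
Such a vector $p$ exists for a.e. $g$. Normalizing $|p|=1$ and passing to the limit, it exists for every $g\ne0$. The theorem of Blaschke and Kakutani gives (B1).

**Step 5.** The jumps.

By (B1), (19) means that $n\cdot\Gamma g=0$ for all $n\in p^\perp$. Since $p\cdot g>0$, the vector $p$ is a positive multiple of $\Gamma g$. Every turn thus satisfies $\Gamma g=\alpha\bar v-\alpha'\bar w$ with $\alpha,\alpha'\ge0$. The case $\alpha'=0$ requires $\bar v\in\mathbb R\Gamma g$, which is a null set because no hyperplane is charged. Solving for $\bar w$ gives (B2) for almost every turn, and (B2) is obvious when $\bar w\in\mathbb R_+\bar v$. This concludes the proof of Theorem 3. ■

### 5.3 Proof of Corollary 3

Assume that no such potential exists. For a unit vector $e$, choose by Lemma 9 a potential with $H_2=\mathsf I-2e\otimes e$. By item 1 of Theorem 2, and by (c) for the BPS, $\omega(H_2)\ge c_d$. On the other hand $-m\cdot H_2m\le(m\cdot e)^2$, so that $\omega(H_2)\le\Lambda(e)$.

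Thus $\Lambda\ge c_d$ on the unit sphere. Its mean on the sphere is $c_d\int|\bar v|\,d\nu\le c_d$. Hence $\Lambda=c_d|\cdot|$, which is (B1).

The sampler now has the same $\lambda_2^*$ as the BPS, so it satisfies (a). Therefore (17) holds, with $m(n)=c_d\,n/|n|$. For a turn, it says that $n\cdot g\ge0$ on a dense subset of the dual cone of $\mathsf C(v,w)$. Hence $g\in\mathsf C(v,w)$, and (B2) follows as in Step 5. ■

## Appendix A

In this appendix we show that the ZZ process, on $\{\pm1\}^d$ or on $\mathbb S^{d-1}$, can miss the optimal rate by an arbitrarily large factor.

**Proposition 13.** *Assume (Morse). Let $e$ be a unit vector which is not parallel to a coordinate axis, and suppose that $H_j=-e\otimes e+\tau(\mathsf I-e\otimes e)$ with $\tau\ge1$. Then, for the ZZ process and every $\beta\in\mathbb R$,*
$$\limsup_{h\to0}\lambda_j/\lambda_j^*\le C\tau^{-1/4},$$
*where $C$ depends only on $d$ and $e$.*

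*Proof.* We apply Proposition 8 with $n_j=\pm e$, $\theta'=\frac12\mathbf 1_{[-1,1]}$ and $a_j=1$. Relation (10) still holds. The measure of the slab $\mathsf O=\{|e\cdot y|\le1,\ |y|\le\rho/\varepsilon\}\times\mathsf V$ tends to a number $\mu_0$ of order $\tau^{-(d-1)/2}$. Since $\mathsf Z$ contains a multiple of $e$, one has $\omega(H_j)\ge c$, and thus $\kappa^*\ge c\mu_0$.

Let $\hat u_i=\int v_iu\,d\nu=\frac12\int v_i\,\big(u(v)-u(v-2v_i\mathsf e_i)\big)\,d\nu$. Then $|\hat u_i|\le1$ and $|\partial_iW|\,\hat u_i^2\le\mathsf d(u)$. We split (7) according to whether $|\partial_iW|\le R$, and use $\mathcal D(u)\le\kappa$:
$$\kappa\le\sum_{i=1}^d\mu\big(\mathsf O\cap\{|\partial_iW|\le R\}\big)+d\,\big(\kappa\,\mu(\mathsf O)/R\big)^{1/2}+o(1).$$
Under the limiting weight, and conditionally on $e\cdot y$, the variable $(H_jy)_i$ is Gaussian with variance $\tau(1-e_i^2)$. Hence $\limsup\kappa\le C\mu_0(R\tau^{-1/2}+R^{-1})$. We take $R=\tau^{1/4}$. ■

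## Appendix B

In this appendix we show that there is no rigidity of the velocity law in the plane.

**Proposition 14.** *Let $d=2$ and assume that the law of $\bar v$ charges no line through the origin. Then there is a jump rule for which statement (c) of Theorem 3 holds, whether or not $\mathsf Z$ is an ellipse.*

*Proof.* Here $\Lambda$ is $C^1$ away from $0$, and the contact pairs are the pairs $(n,m(n))$. For $g\ne0$, the function $n\mapsto m(n)\cdot g$ is continuous and odd, and it does not vanish at $\pm g$. Let $n_g$ be its first zero on the unit circle, counterclockwise from $g$. Let $p$ span $n_g^\perp$, with $p\cdot g>0$.

Since $m(n_g)\cdot g=0$, the integrals of $(v\cdot g)_+$ and of $(-v\cdot g)_+$ over either side of $\mathbb Rp$ all equal $\Lambda(g)/4$. Hence
$$k(g,v,dw)=\frac4{\Lambda(g)}\,(v\cdot g)_+(-w\cdot g)_+\,\mathbf 1_{\{(v\cdot n_g)(w\cdot n_g)>0\}}\,\nu(dw)$$
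is a jump rule, with rate $(v\cdot g)_+$.

For each jump, $\bar v$ and $-\bar w$ lie in the half-plane $\{\xi\cdot g>0\}$, on opposite sides of $p$. Thus $p\in\mathsf C(v,w)$, and (18) follows as before. If $v\cdot n>0>w\cdot n$, then $n\cdot p>0$, and so $m(n)\cdot g\ge0$. Therefore (13) holds for all contact pairs, and Proposition 12 gives (c). ■
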